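# Testing Performative Stability in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is performatively stable if it is optimal in the environment that it induces. We ask whether this can be checked from data. A tester must try actions that the policy avoids, and doing so changes the environment under test. We show that the cost of testing has a phase transition in the gain $\kappa=\gamma L_p/(1-\gamma)$, where $L_p$ is the sensitivity of the transitions to the realized occupancy measure. For $\kappa\le1$, distinguishing a stable policy from an $\varepsilon$-unstable one takes $\tilde\Theta\big(\varepsilon^{-3}(1-\kappa+\varepsilon)^{-1}\big)$ samples, so the exponent rises from three to four at $\kappa=1$. Our test runs in polynomial time and needs no overlap assumption and no simulator. For $\kappa>1$, no number of samples suffices below a positive resolution, which we compute exactly near the threshold. If the environment is also Lipschitz in the policy, testing becomes possible for $\kappa>1$, but takes $(1/\varepsilon)^{(1/4+o(1))\log_{1/\gamma}(1/\varepsilon)}$ samples even with logarithmically many states.

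## 1 Introduction

Mandal, Triantafyllou and Radanovic [MTR23] introduced performative reinforcement learning, in which deploying a policy $\pi$ induces a Markov decision process (MDP) $M(\pi)$. Their central solution concept is a *performatively stable* policy, one that is optimal in $M(\pi)$, and they study retraining methods for reaching it.

Suppose that a recommender system has settled on a policy, and its operator wants to know whether the policy is stable. The logs say nothing about recommendations that are never made. The operator can deploy an exploratory policy $\pi'$, but the data then come from $M(\pi')$, while the question concerns $M(\pi)$. The finite-sample analysis of [MTR23] avoids this difficulty through an overlap assumption: every deployed policy already visits whatever its best response visits.

One might hope that their other assumption, Lipschitz sensitivity to the occupancy measure, is enough. A little exploration should move the occupancy measure a little, and so move the environment a little. However, the changed transitions move the occupancy measure again. This paper determines when this feedback allows stability to be tested, and at what cost.

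**Our Contributions:** Let $\kappa$ be the gain of the feedback loop, defined in Section 2. The table gives the number of samples needed to distinguish a stable policy from one that is $\varepsilon$-suboptimal in its own environment.

| Gain | Sensitivity to the occupancy measure | Also Lipschitz in the policy |
|---|---|---|
| $\kappa<1$ | $\tilde\Theta(\varepsilon^{-3})$ | $\tilde\Theta(\varepsilon^{-3})$ |
| $\kappa=1$ | $\tilde\Theta(\varepsilon^{-4})$ | $\tilde\Theta(\varepsilon^{-4})$ |
| $\kappa>1$ | infinite for small $\varepsilon$ | $(1/\varepsilon)^{(1/4+o(1))\log_{1/\gamma}(1/\varepsilon)}$ |

- For $\kappa\le1$, we show that overlap can be created. Given $\pi$ and a target policy, we find a policy that covers the target in its own induced environment and barely disturbs $M(\pi)$ (Theorem 1).
- We use this to estimate the value of every policy in $M(\pi)$ (Theorem 2). A lower bound matches the resulting test in both $\varepsilon$ and $1-\kappa$, up to logarithms (Theorem 3).
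- For $\kappa>1$, we give an exact formula for the smallest detectable instability near the threshold (Theorem 4). We also determine the leading constant in the quasi-polynomial entry of the table, which needs only $O(\log(1/\varepsilon))$ states (Theorem 5).

**Our Techniques:** Two obvious ways to explore run into trouble. Mixing in random actions loses a factor at every step of a path. Mixing occupancy measures requires the transitions of the environment that the mixture will itself induce. At $\kappa=1$, an exploratory mass $\alpha$ can change those transitions by order $\sqrt\alpha$, far more than the flow we want to steer.

- Our algorithm keeps a separate exploration rate at each state and doubles it whenever the exploratory flow there is too small. It never lowers a rate. Each doubling is charged in the environment that is current at that moment, where it is cheap. A maximum principle shows that overlap holds when no doubling is left to do.
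- In our lower bounds, the environment reacts to exploration by leaking trajectories to an absorbing state. The leaked mass is itself a change in the occupancy measure, so the sensitivity assumption permits a further reaction. The environment uses this allowance to hide a profitable action.

**Related Work:** Performative stability originates with Perdomo et al. [PZMH20]. The finite-sample guarantees for stable policies in [MTR23, RTMR24, MR24] assume overlap or coverage. Chen and Huang [CH25] study performative optimality when the environment is Lipschitz in the policy. Mandal [Man26] studies stable mixtures without Lipschitz assumptions, and obtains an error floor governed by the range of the transition map. His finite-sample algorithms can start rollouts at chosen state-action pairs without changing the environment. Similarly, in mean-field games, Huang, He and Krause [HHK24] can sample a deviating agent who leaves the population unaffected. Our tester has neither ability. We know of no earlier sample bounds for testing the stability of a given policy when exploration is itself performative.

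**Thresholds for Feedback:** An occupancy measure is the invariant law of a chain that restarts with probability $1-\gamma$. Under this identification, $\kappa\le1$ is Butkovsky's sharp condition for a nonlinear Markov chain to have a unique invariant law [But14]. Our Lemma 1 is a perturbed, discounted form of his inequality, including the quadratic term that handles the critical case. Our contribution is the exploration algorithm and the statistical bounds on both sides of this threshold.

Performative prediction has thresholds for computation [ACP+26], multi-agent learning [MD26a] and conformal coverage [MD26b]. Those concern the equilibrium of a retraining loop. Our loop operates within a single deployment, and its threshold involves neither the rewards nor a regularizer.

**Other related work:** Ariu et al. [AWPA25] test the value of a policy in a fixed MDP, and Gower-Winter and Krempl [GK26] test whether predictions are performative at all. We use the simulation lemma [KS02], in the tight form of [LP24], and the policy perturbation argument of [KL02]. The outer loop of our test combines reward-free exploration [JKSY20, KMD+21] with count doubling [JOA10]. Our chains adapt the combination locks that defeat $\epsilon$-greedy exploration; see [DMM+22].

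## 2 Model

Fix $S$ states, $A\ge2$ actions, a known initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A *model* $M=(r,P)$ consists of mean rewards in $[0,1]$ and a transition kernel. Its *row* at $(s,a)$ is the pair $(r(s,a),P(\cdot|s,a))$. Policies are stationary and may be randomized. The normalized occupancy measure and value of a policy $\sigma$ in $M$ are

$$d^\sigma_M(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad J_M(\sigma)=\langle d^\sigma_M,r\rangle .$$

We write $d(s)=\sum_a d(s,a)$, and $\mathrm{TV}$ for total variation distance. Two models are *$(u,v)$-close* if, at every pair, their rewards differ by at most $u$ and their transitions by at most $v$ in $\mathrm{TV}$. We allow $u$ and $v$ to be functions of $(s,a)$.

A *response map* assigns a model $M(\pi)$ to each policy. As in [MTR23], the occupancy measure of $\pi$ is the one realized in its own environment, $d^\pi=d^\pi_{M(\pi)}$. Put $D(\pi,\pi')=\mathrm{TV}(d^\pi,d^{\pi'})$.

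**Assumption 1 (Sensitivity).** *For all $\pi,\pi'$, the models $M(\pi)$ and $M(\pi')$ are $\big(L_rD(\pi,\pi'),\,L_pD(\pi,\pi')\big)$-close.*

This assumption is in force throughout, with known constants. The *gain* is
$$\kappa=\gamma HL_p .$$
Where stated, we add a second assumption. Let $\|\pi-\pi'\|=\max_s\mathrm{TV}(\pi(\cdot|s),\pi'(\cdot|s))$.

**Assumption 2 (Smoothness).** *For all $\pi,\pi'$, the models $M(\pi)$ and $M(\pi')$ are $\big(L\|\pi-\pi'\|,\,L\|\pi-\pi'\|\big)$-close.*

Assumption 1 is the sensitivity assumption of [MTR23], imposed on realized occupancy measures and written in total variation. Their Euclidean version, with constants $(\epsilon_r,\epsilon_p)$, implies ours with $L_r=\sqrt2H\epsilon_r$ and $L_p=\sqrt{S/2}\,H\epsilon_p$. The exact location of our threshold refers to total variation.

Some restriction of the domain is necessary. Write $\pi^d(a|s)=d(s,a)/d(s)$. If $S\ge2$ and $d\mapsto M(\pi^d)$ were Lipschitz on the whole simplex, it would be constant, since two policies differing at one state arise from arbitrarily close vectors $d$. One could instead let the environment react to a vector that the learner merely announces. That model has no feedback within a deployment, and we do not study it.

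**Testing:** Let $\mathrm{gap}_M(\pi)=\max_\sigma J_M(\sigma)-J_M(\pi)$ and $\mathrm{gap}(\pi)=\mathrm{gap}_{M(\pi)}(\pi)$. Thus $\pi$ is stable exactly when $\mathrm{gap}(\pi)=0$.

To obtain a sample, the tester deploys a policy $\sigma$, chosen adaptively. It receives $(s,a)\sim d^\sigma$, together with a random reward in $[0,1]$ and a next state generated by $M(\sigma)$.

**Definition 1 (Sample Complexity).** *$N(\varepsilon)$ is the least $n$ such that, for every $\rho$ and $\pi$, some tester uses at most $n$ samples and has the following guarantee. For every response map satisfying Assumption 1, it accepts with probability at least $2/3$ if $\mathrm{gap}(\pi)=0$, and rejects with probability at least $2/3$ if $\mathrm{gap}(\pi)\ge\varepsilon$. We define $N_L(\varepsilon)\le N(\varepsilon)$ in the same way for maps satisfying both assumptions.*

A sample can be obtained by stopping a rollout at a geometric time. Our lower bounds remain valid if each sample is an entire trajectory.

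**Example:** Suppose $L_p\le1$. There is an initial state $y$, an absorbing state $z$, and two actions $\mathsf a,\mathsf b$. Let $x$ be the realized occupancy outside the pair $(y,\mathsf a)$. Under either action, the environment moves from $y$ to $z$ with probability $L_px$, which we call the *leak*, and otherwise stays at $y$.

If $\mathsf b$ is played at $y$ with probability $\theta$, consistency requires $1-x=(1-\theta)/(1+\kappa x)$, that is,
$$\theta=(1-\kappa)x+\kappa x^2 .$$
Take $x=0$ when $\theta=0$, and the positive root otherwise. For small $\theta>0$, the disturbance $x$ is about $\theta/(1-\kappa)$ if $\kappa<1$. It equals $\sqrt\theta$ if $\kappa=1$. If $\kappa>1$, it exceeds $1-1/\kappa$ however small $\theta$ is.

The next lemma bounds the disturbance for every response map. Define
$$f(x)=\frac{\kappa x}{1+\kappa x},\qquad g(x)=x-f(x)=\frac{x(1-\kappa+\kappa x)}{1+\kappa x}.$$

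**Lemma 1.** *For all policies $\pi,\pi'$,*
$$g\big(D(\pi,\pi')\big)\le H\sum_s d^\pi(s)\,\mathrm{TV}\big(\pi(\cdot|s),\pi'(\cdot|s)\big).$$

If $\kappa\le1$, then $g$ is strictly increasing on $[0,1]$. Since $1-\kappa+\kappa x\ge\max\{1-\kappa,x\}$ there, we also have
$$g(x)\ge x(1-\kappa+x)/4. \tag{1}$$
If $\kappa>1$, put $x_*=1-1/\kappa$. Then $g\le0$ on $[0,x_*]$, $g(x_*)=0$, and $g$ is strictly increasing on $[x_*,1]$.

The same threshold governs existence. All proofs are in the appendix.

**Proposition 1.** *If $\kappa\le1$, a stable policy exists. If $\kappa>1$ and $L_r>0$, there is a two-state response map satisfying Assumption 1 with $\inf_\pi\mathrm{gap}(\pi)>0$.*

The second claim is consistent with the existence proof in [MTR23], which uses a continuous map on the whole simplex.

## 3 Sample Complexity of Testing Stability

We begin with $\kappa\le1$ and a single target policy $\sigma$. For $q\in[0,1]^S$, let
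$$\pi_q(\cdot|s)=(1-q_s)\,\pi(\cdot|s)+q_s\,\sigma(\cdot|s).$$
Given a disturbance budget $\xi\in(0,1]$, let $\ell$ be the least positive integer with
$$4H\,2^{-\ell}\le g\big(\xi/(S\ell+1)\big).$$
By (1), $\ell=O(\log(2SH/\xi))$. Set $\alpha=2^{-\ell}$, $B=1/\alpha$ and $T=S\ell+1$.

> **Algorithm 1: Ratchet$(\pi,\sigma,\xi,\delta)$**
>
> 1. Set $q_s=\alpha$ for every $s$.
> 2. Deploy $\pi_q$ and draw $m=\lceil3B\ln(ST/\delta)\rceil$ samples. Let $\hat d$ be the empirical state distribution.
> 3. If some $s$ has $q_s<1$ and $q_s\hat d(s)<2\alpha$, double $q_s$ for one such $s$ and go to step 2. Otherwise return $\pi_q$.

**Theorem 1.** *Suppose $\kappa\le1$. Algorithm 1 deploys at most $T$ policies. With probability at least $1-\delta$, its output $\pi'$ satisfies*
$$D(\pi,\pi')\le\xi\qquad\text{and}\qquad d^\sigma_{M(\pi')}(s,a)\le B\,d^{\pi'}(s,a)\quad\forall s,a .$$
*Moreover,*
$$B\le\frac{32HT^2}{\xi(1-\kappa+\xi)}.$$

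The dependence on $\xi$ and $\kappa$ is optimal up to logarithms. In the Example, let $\pi$ always play $\mathsf a$ and $\sigma$ always play $\mathsf b$. Then $D(\pi,\pi')=x$, and the overlap ratio at $(y,\mathsf b)$ is $1/\theta\ge1/(\xi(1-\kappa+\xi))$ whenever $x\le\xi$.

### 3.1 A Test up to the Critical Gain

We now choose targets that visit the poorly estimated rows. For a table of counts $\nu$, let $\beta_\nu(s,a)=\min\{1,\sqrt{\iota/\nu(s,a)}\}$, with value $1$ at count zero. The parameters $\xi,\delta',n,\iota$ are set in Appendix A.3.

> **Algorithm 2: Estimating $M(\pi)$**
>
> 1. Set $\nu\equiv0$ and let $\hat M$ be any model.
> 2. Compute $\sigma\in\arg\max_{\sigma'}\langle d^{\sigma'}_{\hat M},\beta_\nu\rangle$, and let $\pi'=\text{Ratchet}(\pi,\sigma,\xi,\delta')$.
> 3. Draw $n$ fresh samples under $\pi'$, with counts $\nu'$.
> 4. If $\nu'\le2\nu$ everywhere, return $\hat M$. Otherwise, at each pair with $\nu'(s,a)>2\nu(s,a)$, replace the row of $\hat M$ by the new empirical row and set $\nu(s,a)=\nu'(s,a)$. Go to step 2.

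**Theorem 2.** *Suppose $\kappa\le1$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns a model with $|J_{\hat M}(\sigma)-J_{M(\pi)}(\sigma)|\le\varepsilon$ for every $\sigma$. It runs in polynomial time, deploys $\tilde O(S^2A)$ policies, and uses*
$$\tilde O\left(\frac{S^5A^2H^5(H^2+L_r)^2}{\varepsilon^3\,(1-\kappa+\varepsilon)}\right)$$
*samples. The same bound holds for $N(\varepsilon)$.*

Here $\tilde O$ hides factors polylogarithmic in $S,A,H,1+L_r,1/\varepsilon$ and $1/\delta$.

**Proof Sketch:**

- The rows of $\hat M$ come from different environments, but Theorem 1 keeps all of them close to $M(\pi)$.
- Counts can double only $\tilde O(SA)$ times. When none doubles, overlap shows that the policy meeting the most uncertainty meets very little of it.

**Theorem 3.** *Let $S\ge4$ and $L_r,L>0$. There are $c_0,\varepsilon_0>0$, depending only on $\gamma,L_r,L$, such that for all $\kappa\in[0,1]$ and $\varepsilon\le\varepsilon_0$,*
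$$N(\varepsilon)\ge N_L(\varepsilon)\ge\frac{c_0}{\varepsilon^3(1-\kappa+\varepsilon)}.$$

**Proof Sketch:** One pair carries an extra reward of order $\varepsilon$, so it must be seen about $\varepsilon^{-2}$ times. The extra reward disappears unless that pair has occupancy $O(\varepsilon(1-\kappa+\varepsilon))$. The square-root response of the Example is not smooth, so we produce the same effect with two consecutive decisions.

### 3.2 The Resolution Limit above the Critical Gain

For $\kappa>1$, arbitrarily little exploration can trigger a disturbance that sustains itself.

**Theorem 4.** *Let $\kappa>1$ and $S\ge2$. Then $N(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$. If moreover $2\max\{L_r,L_p\}\,x_*\le1$, then $N(\varepsilon)$ is finite if and only if*
$$\varepsilon>\varepsilon_*:=\frac{2(\kappa+L_r)(\kappa-1)}{\kappa(2\kappa-1)}.$$

The side condition keeps the extremal rewards and probabilities in $[0,1]$, and it holds whenever $\kappa$ is close enough to $1$. As $\kappa\downarrow1$, we have $\varepsilon_*\sim2(1+L_r)(\kappa-1)$.

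### 3.3 Smooth Responses above the Critical Gain

The impossibility in Theorem 4 uses a response that jumps. Assumption 2 removes the jump, but testing still takes more than polynomially many samples.

**Theorem 5.** *Fix $A,\gamma$, $L_r,L>0$ and $\kappa>1$. Let $\varepsilon\to0$ with $\log_{1/\gamma}(1/\varepsilon)\le S\le\varepsilon^{-O(1)}$. Then*
$$\ln N_L(\varepsilon)=\Big(\frac14+o(1)\Big)\frac{\ln^2(1/\varepsilon)}{\ln(1/\gamma)} .$$
*The upper bound uses only Assumption 2.*

**Proof Sketch:** A reward at depth $j$ matters only to accuracy $\varepsilon/\gamma^j$. The tester can therefore explore at about that rate when estimating it, and reaches it with probability about $(\varepsilon/\gamma^j)^j$. The worst depth has $\gamma^j\approx\sqrt\varepsilon$, which gives the constant $1/4$. For $\kappa>1$, a leak makes the corresponding combination lock satisfy Assumption 1.

These results also give the cost of one retraining step without overlap. For $\kappa\le1$, an optimal policy of the model in Theorem 2 is a $2\varepsilon$-optimal response to $M(\pi)$. Conversely, the lower bounds of Theorems 3 and 5 hold for computing an $\varepsilon/3$-optimal response (Appendix A.6).

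## 4 Conclusion

Whether a stable policy can be recognized depends on how strongly the transitions amplify exploration. Up to gain one, sensitivity alone permits a polynomial test, with an additional factor $1/\varepsilon$ at the critical gain. Beyond it, testing at small $\varepsilon$ is impossible in general and quasi-polynomial for smooth responses.

Our polynomial bounds match in $\varepsilon$ and $1-\kappa$, but we have not determined the optimal dependence on $S$, $A$ and $H$. The finite test in Theorem 4 comes from a compactness argument, and its cost as $\varepsilon\downarrow\varepsilon_*$ remains open. It would also be interesting to treat environments that remember earlier deployments [RTMR24], where a tester cannot undo its disturbance by returning to $\pi$.

## A Missing Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Write $x=D(\pi,\pi')$. By the triangle inequality,
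$$x\le\mathrm{TV}\big(d^\pi_{M(\pi)},d^{\pi'}_{M(\pi)}\big)+\mathrm{TV}\big(d^{\pi'}_{M(\pi)},d^{\pi'}_{M(\pi')}\big).$$
By Lemma 2(c) below, the first term is at most the right side of the claim. By Assumption 1 and Lemma 2(a), the second is at most $f(x)$. ∎

*Proof of Proposition 1.* Let $\kappa\le1$. Lemma 1 and (1) give $D(\pi,\pi')^2\le4H\|\pi-\pi'\|$. Hence $M(\pi)$ and its optimal $Q$-function are continuous in $\pi$. Send $\pi$ to the set of policies supported, at every state, on maximizers of this $Q$-function. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which is stable.

Now let $\kappa>1$ and $x=\min\{x_*,1/L_r,1/L_p\}$. Use the states and actions of the Example, with reward zero at $z$, and define the response as follows.

- If $\theta\le1/2$, there is no leak, and $(\mathsf a,\mathsf b)$ have rewards $(0,L_rx)$ at $y$.
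- If $\theta>1/2$, the leak is $L_px$, and the rewards are $(L_rx,0)$.

The occupancy of $z$ is $0$ in the first case and $f(x)\ge x$ in the second, so Assumption 1 holds. Every policy plays the worse action with probability at least $1/2$. Its gap is therefore at least $L_rx/(2(1+\kappa x))$. ∎

**Lemma 2.** *Let $M,M'$ be models and $\sigma,\sigma'$ policies.*

*(a) If $M,M'$ are $(u,v)$-close for constants $u,v$, then*
$$\mathrm{TV}(d^\sigma_M,d^\sigma_{M'})\le\frac{\gamma Hv}{1+\gamma Hv},\qquad |J_M(\sigma)-J_{M'}(\sigma)|\le1-\frac{(1-u)_+}{1+\gamma Hv}\le u+\gamma Hv .$$

*(b) If $M,M'$ are $(\beta,\beta)$-close for a function $\beta$, then*
$$\mathrm{TV}(d^\sigma_M,d^\sigma_{M'})\le\gamma H\langle d^\sigma_M,\beta\rangle,\qquad|J_M(\sigma)-J_{M'}(\sigma)|\le H\langle d^\sigma_M,\beta\rangle .$$
*The expected rewards at time $j$ differ by at most $\sum_{t\le j}\langle p_t,\beta\rangle$, where $p_t$ is the law of $(s_t,a_t)$ under $\sigma$ in $M$.*

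*(c)* $\mathrm{TV}(d^\sigma_M,d^{\sigma'}_M)\le H\sum_sd^\sigma_M(s)\,\mathrm{TV}(\sigma(\cdot|s),\sigma'(\cdot|s))$.

*Proof.* An occupancy measure is the law of $(s_\tau,a_\tau)$, where $\tau$ is independent of the trajectory and $\Pr(\tau\ge t)=\gamma^t$. Use the same $\tau$ for both trajectories, and couple each step maximally until they separate.

(a) The bounds increase with $v$, so we may assume $v\le1$. The trajectories agree through time $\tau$ with probability at least $\mathbb E(1-v)^\tau=1/(1+\gamma Hv)$. The mean rewards at time $\tau$ differ by at most $\min\{u,1\}$ on this event, and by at most $1$ otherwise.

(b) The trajectories first separate in the transition out of time $t$ with probability at most $\langle p_t,\beta\rangle$. This matters only if $\tau\ge t+1$, and $\sum_t\gamma^{t+1}\langle p_t,\beta\rangle=\gamma H\langle d^\sigma_M,\beta\rangle$. The change in rewards adds at most $\langle d^\sigma_M,\beta\rangle$, and $1+\gamma H=H$. For the last claim, replace $\tau$ by $j$.

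(c) The trajectories first separate in the action at time $t$ with probability at most $\mathbb E\,\mathrm{TV}(\sigma(\cdot|s_t),\sigma'(\cdot|s_t))$, the expectation being under $\sigma$. Multiply by $\gamma^t$ and sum. ∎

### A.2 Proof of the Overlap Guarantee (Theorem 1)

*Proof.* Each coordinate of $q$ is doubled at most $\ell$ times, so at most $T$ policies are deployed.

Consider a deployment with realized occupancy $d$, and a state $s$. Since $\alpha/q_s\ge\alpha$, the multiplicative Chernoff bounds show that, except with conditional probability $e^{-m\alpha/3}$,
$$q_sd(s)>4\alpha\ \Rightarrow\ q_s\hat d(s)\ge2\alpha,\qquad q_sd(s)<\alpha\ \Rightarrow\ q_s\hat d(s)<2\alpha. \tag{2}$$
By a union bound, (2) holds for all deployments and states with probability at least $1-\delta$. We work on this event.

*Disturbance.* For the move from $\pi$ to the initial $\pi_q$, the right side of Lemma 1 is at most $H\alpha$. A doubling changes the policy only at one state $s$, and by at most $q_s$ in total variation. By (2), $q_sd^{\pi_q}(s)\le4\alpha$ just before the doubling. So Lemma 1, applied with the current $\pi_q$ as its first policy, has right side at most $4H\alpha$.

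Since $4H\alpha\le g(\xi/T)$ and $g$ is strictly increasing, each move has $D$-length at most $\xi/T$. There are at most $T$ moves, so $D(\pi,\pi')\le\xi$.

*Overlap.* Let $q$ be the final vector and $d=d^{\pi'}$. Let $P^\sigma(s',s)$ be the state transition matrix of $\sigma$ in $M(\pi')$. Define
$$u(s)=q_sd(s),\qquad v(s)=\alpha\,d^\sigma_{M(\pi')}(s).$$
The definition of $\pi_q$ gives $d(s,a)\ge u(s)\sigma(a|s)$. It therefore suffices to prove $u\ge v$.

If $q_s<1$, the stopping rule and (2) give $u(s)\ge\alpha\ge v(s)$. If $q_s=1$, then $u(s)=d(s)$, and the flow equations in $M(\pi')$ give
$$u(s)\ge(1-\gamma)\rho(s)+\gamma\sum_{s'}u(s')P^\sigma(s',s),\qquad v(s)=\alpha(1-\gamma)\rho(s)+\gamma\sum_{s'}v(s')P^\sigma(s',s).$$
In both cases, $w=(v-u)_+$ satisfies $w(s)\le\gamma\sum_{s'}w(s')P^\sigma(s',s)$. Summing over $s$ gives $\|w\|_1\le\gamma\|w\|_1$, so $w=0$.

*Size of $B$.* The inequality defining $\ell$ fails at $\ell-1$. This includes the case $\ell=1$, because $g\le1<4H$. By (1),
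$$8H\alpha>g(\xi/T)\ge\frac{\xi(1-\kappa+\xi)}{4T^2},$$
which is the stated bound. ∎

### A.3 Proof of the Upper Bound (Theorem 2)

*Proof.* Set $\xi=\varepsilon/(6H^2+2L_r)$, and let $B$ be the corresponding coefficient in Theorem 1. For an integer $n\ge1$, put
$$R=SA(1+\lfloor\log_2n\rfloor)+1,\qquad\delta'=\frac{\delta}{2R},\qquad\iota=4\big(S+\ln(2SA/\delta')\big).$$
Choose the least $n$ with $n\ge16H^4SAB\iota/\varepsilon^2$. Then $n=\tilde O(H^4S^2AB/\varepsilon^2)$.

After its $j$-th replacement, a row has count at least $2^{j-1}$, and counts never exceed $n$. So there are at most $R$ rounds. With probability at least $1-\delta$, the conclusions of Theorem 1 and of Lemma 3 below hold in every round. We work on this event.

Let $\hat M,\nu,\sigma,\pi',\nu'$ be the values in the last round, and write $\beta=\beta_\nu$. Define a model $\bar M$ as follows. Where $\nu(s,a)>0$, use the true row of the environment that produced the stored estimate. Elsewhere, use the row of $M(\pi)$. Then:

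- $\hat M$ and $\bar M$ are $(\beta,\beta)$-close, by Lemma 3(i) and because $\beta=1$ at count zero.
- Both $\bar M$ and $M(\pi')$ are $(L_r\xi,L_p\xi)$-close to $M(\pi)$, by Theorem 1 and Assumption 1.

The stopping rule gives $\beta\le\sqrt2\,\beta_{\nu'}$. By the overlap guarantee and Lemma 3(ii),
$$\langle d^\sigma_{M(\pi')},\beta\rangle\le2\sqrt{SAB\iota/n}\le\frac{\varepsilon}{2H^2}.$$
Since $0\le\beta\le1$, Lemma 2(a) shows that replacing $M(\pi')$ by $\bar M$ adds at most $2\kappa\xi\le2\xi$. Lemma 2(b) then gives
$$\langle d^\sigma_{\hat M},\beta\rangle\le(1+\gamma H)\langle d^\sigma_{\bar M},\beta\rangle\le H\Big(\frac{\varepsilon}{2H^2}+2\xi\Big).$$
The policy $\sigma$ maximizes the left side. So, for every policy $\sigma'$, Lemma 2(b) and (a) yield
$$|J_{\hat M}(\sigma')-J_{M(\pi)}(\sigma')|\le H\langle d^{\sigma'}_{\hat M},\beta\rangle+(L_r+\kappa)\xi\le\frac\varepsilon2+(2H^2+L_r+1)\xi\le\varepsilon .$$

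The algorithm deploys at most $RT$ policies, solves at most $R$ known MDPs, and uses at most $R(Tm+n)=\tilde O(S^3A^2H^4B/\varepsilon^2)$ samples. By Theorem 1,
$$B=\tilde O\left(\frac{HS^2(H^2+L_r)^2}{\varepsilon(1-\kappa+\varepsilon)}\right),$$
which gives the sample bound.

To test stability, run the algorithm with accuracy $\varepsilon/5$ and $\delta=1/3$. Then $\mathrm{gap}_{\hat M}(\pi)$ is within $2\varepsilon/5$ of $\mathrm{gap}(\pi)$. Accept when it is less than $\varepsilon/2$. ∎

**Lemma 3.** *Draw $n$ independent samples from a model $M$ with $(s,a)\sim d$. Let $\nu$ be the counts and $\hat M$ the empirical model, with arbitrary rows at count zero. Let $\iota=4(S+\ln(2SA/\delta))$. With probability at least $1-\delta$:*

*(i) $\hat M$ and $M$ are $(\beta_\nu,\beta_\nu)$-close;*

*(ii) $\langle p,\beta_\nu\rangle\le\sqrt{2SAB\iota/n}$ for every $B$ and every distribution $p\le Bd$.*

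*Proof.* Fix a pair and condition on its count. Apply Hoeffding's inequality to the reward and to each subset of next states. Claim (i) fails at this pair with probability at most $(2^S+2)e^{-2\iota}\le\delta/(2SA)$.

If $nd(s,a)\ge2\iota$, the Chernoff bound gives $\nu(s,a)\ge nd(s,a)/2$, except with probability $e^{-\iota/4}\le\delta/(2SA)$. In that case
$$\beta_\nu(s,a)\le\sqrt{2\iota/(nd(s,a))}.$$
This inequality is trivial if $nd(s,a)<2\iota$. After a union bound, $\langle p,\beta_\nu\rangle\le\sqrt{2B\iota/n}\sum_{s,a}\sqrt{p(s,a)}$, and Cauchy–Schwarz gives (ii). ∎

### A.4 Proof of the Lower Bound (Theorem 3)

We first describe a family that also serves for Theorem 5. In all lower bounds, extra actions are copies of $\mathsf a$, and extra states are unreachable and have fixed rows.

**The chain.** Fix $k\ge1$, $p\in[0,1]$ and $c>0$ with $c\max\{L_r,L_p\}\le L$. Put
$$\bar x=\frac{\varepsilon}{(1-\gamma)\gamma^{k-1}L_r},$$
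and suppose that $\bar x\le1$, $L_r\bar x\le1/4$ and $L_p\bar x\le1/2$.

The states are $y_1,\dots,y_k,w,z$, and the initial state is $y_1$. A base kernel $P_0$ is defined as follows.

- At $y_i$ with $i<k$, action $\mathsf b$ leads to $y_{i+1}$. Action $\mathsf a$ leads to $y_{i+1}$ with probability $p$, and otherwise to $w$.
- At $y_k$, both actions lead to $w$. The states $w$ and $z$ are absorbing.

For a policy $\sigma$, let $\theta_i=\sigma(\mathsf b|y_i)$ and $x(\sigma)=\min\{\bar x,\ c\max_i\theta_i\}$. Deploying $\sigma$ induces the kernel
$$(1-L_px(\sigma))\,P_0+L_px(\sigma)\,\delta_z,$$
where $\delta_z$ is the point mass at $z$. The realized occupancy of $z$ is $f(x(\sigma))$.

Rewards are Bernoulli. Under the *null* map, every mean is $1/2$. The *alternative* map differs only at $(y_k,\mathsf b)$, where the mean is $1/2+L_r(\bar x-x(\sigma))$. The policy $\pi$ under test always plays $\mathsf a$. Its gap is $0$ under the null and $(1-\gamma)\gamma^{k-1}L_r\bar x=\varepsilon$ under the alternative.

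Both maps satisfy Assumption 2, because $x(\cdot)$ is $c$-Lipschitz. Both satisfy Assumption 1 provided that
$$D(\sigma,\sigma')\ge|x(\sigma)-x(\sigma')|\qquad\forall\sigma,\sigma'. \tag{3}$$

The two maps generate identically distributed data unless $x(\sigma)<\bar x$. In that case every $\theta_i<\bar x/c$. A trajectory then visits $(y_k,\mathsf b)$ with probability at most $(p+\bar x/c)^{k-1}\bar x/c$, and it does so at most once.

For $0\le h\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+h))=-\frac12\ln(1-4h^2)\le3h^2$. So every sample, or entire trajectory, contributes divergence at most $3L_r^2\bar x^2(p+\bar x/c)^{k-1}\bar x/c$. By Pinsker's inequality, a successful test needs total divergence at least $2/9$. The chain rule shows that, whenever (3) holds,
$$N_L(\varepsilon)\ge\frac{2c}{27L_r^2\,\bar x^3\,(p+\bar x/c)^{k-1}}. \tag{4}$$

*Proof of Theorem 3.* Note that $L_p\le1/\gamma$. Take
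$$k=2,\qquad c=\min\Big\{\frac{\gamma(1-\gamma)}4,\ \frac{L}{\max\{L_r,1/\gamma\}}\Big\},\qquad p=\frac{1-\kappa}2+(1+2L_p)\bar x .$$
The requirements of the construction hold for small $\varepsilon$, uniformly in $\kappa\in[0,1]$. Since $\bar x=\Theta(\varepsilon)$ and $p+\bar x/c=O(1-\kappa+\varepsilon)$, the theorem follows from (4) once we verify (3).

Let $\sigma,\sigma'$ have realized occupancies $d,d'$ and parameters $x>x'$. Put $\Delta=x-x'$. Since $x'<\bar x$, every $\theta_i'\le x'/c\le\bar x/c$. Also, some index $i$ has $\theta_i\ge x/c$, so that $\theta_i-\theta_i'\ge\Delta/c$. At the state $z$,
$$d(z)-d'(z)=\frac{\kappa\Delta}{(1+\kappa x)(1+\kappa x')}\ge(\kappa-2\bar x)\Delta. \tag{5}$$
Total variation is the sum of the positive parts of $d-d'$, and $d(y_1)=d'(y_1)=1-\gamma$. Therefore $D(\sigma,\sigma')\ge(\kappa-2\bar x)\Delta+W$, where
$$W=(1-\gamma)|\theta_1-\theta_1'|+\big(d(y_2)\theta_2-d'(y_2)\theta_2'\big)_+ .$$
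It remains to show that $W\ge(1-\kappa+2\bar x)\Delta$.

If $i=1$, then $W\ge(1-\gamma)\Delta/c\ge4\Delta$, which suffices.

Suppose $i=2$. From $d(y_2)=\gamma(1-\gamma)(1-L_px)(p+(1-p)\theta_1)$ we get
$$d(y_2)\ge\gamma(1-\gamma)\frac p2,\qquad d'(y_2)-d(y_2)\le\gamma(1-\gamma)\big(|\theta_1-\theta_1'|+L_p\Delta\big).$$
Using $\theta_2'\le\min\{1,\bar x/c\}$,
$$\begin{aligned}d(y_2)\theta_2-d'(y_2)\theta_2'&=d(y_2)(\theta_2-\theta_2')-\theta_2'\big(d'(y_2)-d(y_2)\big)\\&\ge\gamma(1-\gamma)\Big[\frac\Delta c\Big(\frac p2-L_p\bar x\Big)-|\theta_1-\theta_1'|\Big].\end{aligned}$$
The first term of $W$ absorbs the negative term $-\gamma(1-\gamma)|\theta_1-\theta_1'|$. Finally, $\gamma(1-\gamma)/c\ge4$ and $p/2-L_p\bar x=(1-\kappa+2\bar x)/4$, which gives the required bound on $W$. ∎

### A.5 Proof of the Resolution Limit (Theorem 4)

*Proof.* Define
$$\psi(x)=1-\frac{(1-2L_rx)_+}{1+2\kappa x}.$$
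Under the side condition, $\psi(x_*)=\varepsilon_*$.

*Impossibility.* Take any $x\in(0,x_*]$ with $2\max\{L_r,L_p\}x\le1$, and let $v=1-\psi(x)$. Use the states and actions of the Example, with Bernoulli rewards and reward zero at $z$. The table gives the mean reward and the leak at $y$ in three models.

| | action $\mathsf a$ | action $\mathsf b$ |
|---|---|---|
| $M^-$ | $(v,\ 0)$ | $(1-2L_rx,\ 2L_px)$ |
| $M^+$ | $(v,\ 0)$ | $(1,\ 0)$ |
| $M^\circ$ | $(v,\ L_px)$ | $(1-L_rx,\ L_px)$ |

Consider two response maps. Both return $M^\circ$ when $\theta>0$. When $\theta=0$, one returns $M^-$ and the other $M^+$.

The occupancy of $z$ is $0$ when $\theta=0$, and $f(x)\ge x$ when $\theta>0$. Each of $M^\pm$ is $(L_rx,L_px)$-close to $M^\circ$. So both maps satisfy Assumption 1.

Every policy generates the same law of data under the two maps, because $(y,\mathsf b)$ is never observed when $\theta=0$. Let $\pi$ always play $\mathsf a$. In $M^-$, both deterministic choices at $y$ have value $v$, so $\pi$ is stable. In $M^+$, its gap is $1-v=\psi(x)>0$. Hence $N(\varepsilon)=\infty$ for $\varepsilon\le\psi(x)$. Under the side condition we may take $x=x_*$.

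*Possibility.* Assume the side condition and let $\varepsilon>\varepsilon_*$. Choose $x\in(x_*,1]$ with $\psi(x)<\varepsilon$. Put $\alpha=g(x)/H>0$ and $\pi'=(1-\alpha)\pi+\alpha\,\mathrm{Unif}$. Lemma 1 gives $D(\pi,\pi')\le x$.

Let $\mathcal K$ be the compact set of tuples $(\rho,\pi,M,M')$ in which $M,M'$ are $(L_rx,L_px)$-close. The true tuple $(\rho,\pi,M(\pi),M(\pi'))$ belongs to $\mathcal K$. With $d'=d^{\pi'}_{M'}$ and $M'=(r',P')$, define a continuous map on $\mathcal K$ by
$$\mathcal O=\Big(\rho,\ \pi,\ J_M(\pi),\ \big(d'(s,a)r'(s,a)\big)_{s,a},\ \big(d'(s,a)P'(s'|s,a)\big)_{s,a,s'}\Big).$$
At the true tuple, every coordinate is either known or is the mean of a $[0,1]$-valued function of one sample under $\pi$ or $\pi'$.

We claim that if two tuples, with models $(M_0,M_0')$ and $(M_1,M_1')$, have the same image, then
$$|\mathrm{gap}_{M_0}(\pi)-\mathrm{gap}_{M_1}(\pi)|\le\psi(x).$$
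Summing the last block over $s'$ shows that the tuples have the same $d'$. Let $U=\{s:d'(s)>0\}$, which contains the support of $\rho$. Since $\pi'$ plays every action, $M_0'$ and $M_1'$ have the same rows at all states of $U$. Their common transitions $P'$ from $U$ stay in $U$.

Thus, for $s\in U$ and any $a$, the rewards of $M_0$ and $M_1$ differ by at most $2L_rx$. Their transition rows $P_0,P_1$ at $(s,a)$ satisfy
$$\sum_{s'\in U}\min\{P_0(s'),P_1(s')\}\ge1-\mathrm{TV}(P',P_0)-\mathrm{TV}(P',P_1)\ge1-2L_px .$$
Under any policy $\sigma$, we can therefore couple the trajectories so that, at each step, they remain equal and inside $U$ with probability at least $(1-2L_px)_+$. The calculation in Lemma 2(a) gives $|J_{M_0}(\sigma)-J_{M_1}(\sigma)|\le\psi(x)$. Since $J_{M_0}(\pi)=J_{M_1}(\pi)$, the claim follows.

Consequently, the subsets $\{\mathrm{gap}_M(\pi)=0\}$ and $\{\mathrm{gap}_M(\pi)\ge\varepsilon\}$ of $\mathcal K$ have disjoint compact images under $\mathcal O$. These images are at positive distance from each other. By Hoeffding's inequality, a fixed finite number of samples under $\pi$ and $\pi'$ distinguishes them with probability at least $2/3$. ∎

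### A.6 Proof of the Bounds for Smooth Responses (Theorem 5)

*Proof.* Write $\mu=\ln(1/\gamma)$.

*Lower bound.* Use the chain of Appendix A.4 with
$$p=0,\qquad c=\frac L{\max\{L_r,L_p\}},\qquad k=\Big\lfloor\frac{\ln(1/\varepsilon)}{2\mu}\Big\rfloor .$$
Then $\bar x\le H\sqrt\varepsilon/L_r$. For small $\varepsilon$, the requirements of the construction hold, $k+2\le S$, and $(1+\kappa\bar x)^2\le\kappa$. The last inequality is where we use $\kappa>1$.

The equality in (5) now gives $d(z)-d'(z)\ge\Delta$, so (3) holds. By (4) and $L_r\bar x\le1/4$, we have $N_L(\varepsilon)\ge(c/\bar x)^k$. Hence
$$\ln N_L(\varepsilon)\ge k\Big(\frac12\ln\frac1\varepsilon-O(1)\Big)=\Big(\frac14-o(1)\Big)\frac{\ln^2(1/\varepsilon)}\mu .$$

*Upper bound.* Put $\eta=\varepsilon/15$ and $K=\lceil\ln(1/\eta)/\mu\rceil$. Let $R_j(M,\sigma)$ be the expected reward at time $j$, so that $J_M(\sigma)=(1-\gamma)\sum_j\gamma^jR_j(M,\sigma)$. The terms with $j\ge K$ contribute at most $\eta$.

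We estimate each remaining term from a separate deployment. For $0\le j<K$, set
$$\alpha_j=\min\Big\{1,\frac{\eta}{LK^2\gamma^j}\Big\},\qquad\pi_j=(1-\alpha_j)\pi+\alpha_j\,\mathrm{Unif},\qquad M_j=M(\pi_j).$$
By Assumption 2 and Lemma 2(b), for every $\sigma$,
$$\gamma^j\,|R_j(M_j,\sigma)-R_j(M(\pi),\sigma)|\le\gamma^jKL\alpha_j\le\eta/K .$$

The policy $\pi_j$ gives every action probability at least $\alpha_j/A$. Comparing path probabilities, for $t\le j$ the law $p_t$ of $(s_t,a_t)$ under any $\sigma$ in $M_j$ satisfies
$$p_t\le B_j\,d^{\pi_j},\qquad B_j=H\gamma^{-j}(A/\alpha_j)^{j+1}.$$
Let $\iota$ be as in Lemma 3 with $\delta=1/(3K)$. Draw $n_j=\lceil2SAB_j\iota K^2/\eta^2\rceil$ samples under $\pi_j$, and form the empirical model $\hat M_j$. By Lemmas 3 and 2(b), with probability at least $2/3$,
$$|R_j(\hat M_j,\sigma)-R_j(M_j,\sigma)|\le\eta\qquad\forall j<K,\ \forall\sigma .$$
Thus $(1-\gamma)\sum_{j<K}\gamma^jR_j(\hat M_j,\sigma)$ is within $3\eta$ of $J_{M(\pi)}(\sigma)$ for all $\sigma$. This determines the gap to within $6\eta<\varepsilon/2$, which gives a test.

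Let $Y=\ln(LK^2/\eta)=(1+o(1))\ln(1/\varepsilon)$. Then
$$(j+1)\ln(1/\alpha_j)=(j+1)(Y-j\mu)_+\le\frac{(Y+\mu)^2}{4\mu}.$$
All other factors in $\sum_jn_j$ have logarithm $O(\ln(1/\varepsilon))$. This proves the upper bound. ∎

**Remark (Best responses).** In the chain, replace the null map by the map whose mean at $(y_k,\mathsf b)$ is $1/2-L_r(\bar x-x(\sigma))$. Both assumptions hold as before, and the divergence per sample grows by at most an absolute constant factor. Under $P_0$, an $\varepsilon/3$-optimal response to $M(\pi)$ visits $(y_k,\mathsf b)$ with probability at most $1/3$ for this map, and at least $2/3$ for the alternative. Computing such a response therefore distinguishes the maps, so the lower bounds of Theorems 3 and 5 apply to it.
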